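\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{\bf The infimum values of two probability functions for weighted sums of independent Student's $t$ variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $S$ range over all unit-variance weighted sums of independent Student's $t$ variables whose degrees of freedom are arbitrary integers not less than $3$. We determine the infimum values of $P(|S|\le y)$ and $P(|S|\ge y)$ for every $y>0$. The first one always equals the infimum over single standardized $t$ variables, and it is the normal value exactly when $y\le\sqrt3$. The second one is the minimum over unit-variance combinations of one $t$ variable with $3$ degrees of freedom and one independent normal variable. It is strictly smaller than the single-variable infimum exactly on an interval $(\sqrt3,y_3)$, where $2<y_3<3$. This extends a theorem of Hu, Hu, Huang and Li from one summand to any number of summands. We also prove the corresponding results for real degrees of freedom ranging over $[q,\infty)$, $q>2$, and for spherical multivariate $t$ vectors.
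\end{abstract}

\section{Introduction and main results}

This paper is about the concentration and anti-concentration of weighted sums of independent Student's $t$ variables. Our questions are modelled on two solved problems about Rademacher sums $X=\sum_{i=1}^na_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs and $\sum_ia_i^2=1$.

{\bf Tomaszewski's problem:} find the best lower bound for $P(|X|\le1)$. The answer is $1/2$, by Keller and Klein \cite{KK22}.

{\bf Hitczenko--Kwapie\'n's problem:} find the best lower bound for $P(|X|\ge1)$. The answer is $7/32$, by Hollom and Portier \cite{HP23}, who also treated all other thresholds.

The same questions make sense for any family of random variables with mean $0$ and variance $1$. They lead to the functions
\[
T(y):=\inf_XP(|X|\le y),\qquad H(y):=\inf_XP(|X|\ge y),\qquad y>0.
\]
For real $v>2$, let $X_v$ be a $t$ variable with $v$ degrees of freedom, and put
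\[
Y_v:=\sqrt{\frac{v-2}{v}}\,X_v,\qquad J_v(y):=P(|Y_v|\le y).
\]
Thus $Y_v$ has variance $1$. We write $Z$ for a standard normal variable and $\Phi$ for its distribution function. The earlier work closest to ours is the following.

\begin{itemize}
\item Sun, Hu and Sun \cite{SHS24} proved that $T(1)=2\Phi(1)-1$ for the family $\{Y_3,Y_4,\dots\}$.

\item Hu, Song and Tan \cite{HST24} expressed $H(y)$ for this family as a finite minimum when $y<\sqrt6/2$.

\item Hu, Hu, Huang and Li \cite[Theorem 1.3]{HHHL26} treated this family for all $y>0$. They showed that $T(y)=2\Phi(y)-1$ for $y\le1$, and they reduced both $T(y)$ and $H(y)$ to minima of finitely many $t$ and normal probabilities.

\item Pinelis \cite{Pin11} proved monotonicity in $v$ of the tails and tail ratios of the unstandardized variable $X_v$. Mickey and Brown \cite{MB66} bounded the distribution of the Behrens--Fisher statistic by two $t$ distributions. That statistic has a sum of chi-square variables in its denominator and is not a sum of independent $t$ variables.

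\item Eskenazis, Nayar and Tkocz \cite{ENT18} obtained sharp moment and entropy comparisons for weighted sums of i.i.d.\ Gaussian mixtures. Sz\'ekely and Bakirov \cite{SB03} found extremal probabilities for weighted sums of chi-square variables with a given mean.
\end{itemize}

The results in \cite{SHS24,HST24,HHHL26} concern a single $t$ variable, whereas the two Rademacher problems concern arbitrary weighted sums. {\it Our aim is to find $T(y)$ and $H(y)$, for every $y>0$, for weighted sums of independent $t$ variables.}

We start with bounds for an individual sum. For $q>2$ and $0\le r\le1$, define
\[
K_q(r,y):=P\left(\left|\sqrt r\,Y_q+\sqrt{1-r}\,Z\right|\le y\right),
\]
where $Y_q$ and $Z$ are independent.

\begin{thm}\label{thm1}
Let $S=\sum_{i=1}^na_iY_{v_i}$, where the summands are independent, $v_i>2$ are real numbers and $\sum_ia_i^2=1$. Put $\underline v:=\min_iv_i$ and $\overline v:=2+\sum_i(v_i-2)$. Then for every $y>0$:\\
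(i) $P(|S|\le y)\ge\min\{J_v(y):\underline v\le v\le\overline v\}$;\\
(ii) if all $v_i$ are integers, then $P(|S|\le y)\ge\min\{J_v(y):\underline v\le v\le\overline v,\ v\in\mathbb N\}$;\\
(iii) if $2<q\le\underline v$, then $P(|S|\le y)\le\max_{0\le r\le1}K_q(r,y)$.
\end{thm}

Now let the set $I$ of admissible degrees of freedom be
\begin{align}\label{I}
I=\{q,q+1,\dots\}\ \mbox{ with }3\le q\in\mathbb N,\qquad\mbox{or}\qquad I=[q,\infty)\ \mbox{ with }q>2.
\end{align}
From here on, $T$ and $H$ refer to the family $\{Y_v:v\in I\}$. Let $\mathcal S$ consist of all sums $S$ as in Theorem \ref{thm1} with $n\ge1$ and $v_1,\dots,v_n\in I$, and set
\[
T^*(y):=\inf_{S\in\mathcal S}P(|S|\le y),\qquad H^*(y):=\inf_{S\in\mathcal S}P(|S|\ge y).
\]
The setting of \cite{HHHL26} is $I=\{3,4,\dots\}$ and $n=1$. The third function studied there, the infimum of $P(S\le yE(S))$, remains $1/2$ by symmetry.

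\begin{thm}\label{thm2}
Let $I$ be as in (\ref{I}).\\
(i) $T^*(y)=T(y)$ for all $y>0$. Moreover,
\[
T^*(y)=\begin{cases}
2\Phi(y)-1,&0<y\le\sqrt3,\\
\min_{v\in I}J_v(y)<2\Phi(y)-1,&y>\sqrt3.
\end{cases}
\]
(ii) $H^*(y)=1-\max_{0\le r\le1}K_q(r,y)$ for all $y>0$, and the infimum is unchanged if we require $v_1=\dots=v_n=q$. There is a number $y_q\in(\sqrt3,\infty)$ such that
\[
H^*(y)=\begin{cases}
1-J_q(y),&0<y\le\sqrt3,\\
1-\max_{0<r<1}K_q(r,y),&\sqrt3<y<y_q,\\
2-2\Phi(y),&y\ge y_q.
\end{cases}
\]
(iii) $H^*(y)<H(y)$ if and only if $\sqrt3<y<y_q$.\\
(iv) $2<y_3<3$.
\end{thm}

\begin{rem}
Take $I=\{3,4,\dots\}$.

(i) The values $T(2)=J_7(2)$ and $T(3)=J_3(3)$ were found by computer in \cite[Remark 1.4]{HHHL26}. With these values, Theorem \ref{thm2}(i) gives the following sharp bounds on $\mathcal S$:
\begin{gather*}
P(|S|\le1)\ge2\Phi(1)-1\approx0.6827,\\
P(|S|\le2)\ge J_7(2)\approx0.9501,\qquad P(|S|\le3)\ge J_3(3)\approx0.9862.
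\end{gather*}

(ii) We have $H^*(1)=H(1)\approx0.1817$ and $H^*(3)=H(3)\approx0.0027$. In contrast, the lower bound $H(2)\approx0.0405$ of \cite{HHHL26} fails for sums.

(iii) On $(\sqrt3,y_3)$, the value $H^*(y)$ is found by maximizing over $r$ the integral
\[
K_3(r,y)=\frac2\pi\int_0^\infty\frac{\sin ty}{t}\,(1+\sqrt r\,t)\,e^{-\sqrt r\,t-(1-r)t^2/2}\,dt.
\]
We do not have closed forms for the maximizer or for $y_3$.
\end{rem}

Our arguments work in every dimension.

\begin{thm}\label{thm3}
Let $Z$ be a standard normal vector in $\mathbb R^d$ and let $Y_v=\sqrt{(v-2)/\chi_v^2}\,Z$, with $\chi^2_v$ independent of $Z$. Replace $|\cdot|$ by $\|\cdot\|/\sqrt d$, where $\|\cdot\|$ is the Euclidean norm. Replace $2\Phi(y)-1$ by $P(\chi_d^2\le dy^2)$, and $\sqrt3$ by $\sqrt{1+2/d}$. Then Theorem \ref{thm1} and Theorem \ref{thm2}(i)--(iii) hold, with $y_q$ depending also on $d$.
\end{thm}

The sum $S$ is normal with a random variance $V$, which is a sum of inverse gamma variables. The main idea is to condition on the differences of the suitably scaled gamma variables. This preserves the mean of $V$ and leaves a one-dimensional law with an explicit Stein kernel. Such a reduction to lines is in the spirit of the localization method of Lov\'asz and Simonovits \cite{LS93}. Stein kernels and their use in comparing distributions are well established \cite{Ste86,LRS17}, and our sign-change argument is a variant of the cut criterion of Karlin and Novikoff \cite{KN63}.

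Sections 2 and 3 prove Theorems \ref{thm1} and \ref{thm2}. Both sections are written for general $d$, so they prove Theorem \ref{thm3} as well. Five lemmas stated in Section 2 are established in Section 4.

\section{Proof of Theorem \ref{thm1}}

Fix $d\ge1$ and $y>0$, and put
\[
c:=1+\frac d2,\qquad\kappa:=\frac{dy^2}2,\qquad x_0:=\frac\kappa c,\qquad h(x):=P(x\chi_d^2\le dy^2)\quad(x>0).
\]
Differentiation gives
\begin{align}\label{h}
g(x):=-h'(x)=\frac{\kappa^{c-1}}{\Gamma(c-1)}x^{-c}e^{-\kappa/x},\qquad h''(x)=\frac{cx-\kappa}{x^2}\,g(x).
\end{align}
So $h''$ is integrable, negative on $(0,x_0)$ and positive on $(x_0,\infty)$.

For a positive random variable $V$ with mean $1$, let
\[
L_V(x):=E(V-x)^+=1-E\min\{V,x\}.
\]
The second expression shows that $L_V(x)$ is continuous under weak convergence of such variables. Since $h(0+)=1$ and $h'(0+)=0$, Taylor's formula and Fubini's theorem yield
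\begin{align}\label{Taylor}
Eh(V)=1+\int_0^\infty h''(x)L_V(x)\,dx.
\end{align}

For $s>0$ and $0\le r\le1$, define
\[
\xi_s:=\frac{s}{G},\qquad W_{s,r}:=1-r+r\xi_s,
\]
where $G$ has density $t^se^{-t}/\Gamma(s+1)$. Both variables have mean $1$. If $v=2s+2$, then $Y_v$ is distributed as $\sqrt{\xi_s}\,Z$ with independent factors. Hence
\begin{align}\label{JK}
J_v(y)=Eh(\xi_s),\qquad K_v(r,y)=Eh(W_{s,r}).
\end{align}

\subsection{Reduction to one variable}

We may assume that all $a_i\ne0$, since deleting a zero term only shrinks $[\underline v,\overline v]$. Put $s_i:=(v_i-2)/2$, $\underline s:=\min_is_i$ and $\overline s:=\sum_is_i$. Conditioning on the mixing variables, we get
\[
P(\|S\|\le y\sqrt d)=Eh\Big(\sum_{i=1}^n\frac{s_i}{U_i}\Big),
\]
where the $U_i$ are independent and $U_i$ has density proportional to $u^{s_i}e^{-a_i^2u}$ on $(0,\infty)$.

Write $t=\min_iU_i$ and $b_i=U_i-t$. On each region where a given coordinate is the smallest, this change of variables has Jacobian $1$. As $\sum_ia_i^2=1$, the conditional density of $t$ given $(b_1,\dots,b_n)$ is proportional to $w(t)$, and $\sum_is_i/U_i=\psi(t)$, where
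\begin{align}\label{needle}
w(t):=e^{-t}\prod_{i=1}^n(t+b_i)^{s_i},\qquad\psi(t):=\sum_{i=1}^n\frac{s_i}{t+b_i},\qquad t>0.
\end{align}
From now on we fix $b_1,\dots,b_n\ge0$ with $\min_ib_i=0$, and $V$ denotes $\psi(t)$ under this conditional density. It suffices to prove the three bounds of Theorem \ref{thm1} for $Eh(V)$, because they do not involve the $b_i$.

We need a special case of (\ref{needle}). For an integer $k\ge1$ and $0\le b<\infty$, let $V_{k,b}$ be the variable corresponding to
\begin{align}\label{Vkb}
w(t)=e^{-t}t^{k/2}(t+b)^{1/2},\qquad\psi(t)=\frac k{2t}+\frac1{2(t+b)}.
\end{align}
Then $V_{k,0}$ has the law of $\xi_{(k+1)/2}$, and we set $V_{k,\infty}:=\xi_{k/2}$. Dividing $w$ by $\sqrt{1+b}$ and using dominated convergence, we see that the law of $V_{k,b}$ is weakly continuous in $b\in[0,\infty]$.

We say that a positive random variable $W$ {\it has the kernel} $\tau_W:(0,\infty)\to[0,\infty)$ if $EW=1$, $W$ has a continuous density $f_W$ on $(0,\infty)$, and
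\begin{align}\label{kernel}
E\left[(W-1)1_{\{W>x\}}\right]=\tau_W(x)f_W(x),\qquad x>0.
\end{align}
A function $\Delta$ on $(0,\infty)$ is {\it of type $(-,+)$} if there are no points $x'<x''$ with $\Delta(x')>0>\Delta(x'')$.

\begin{lemma}\label{lem1}
Suppose that $W_1$ and $W_2$ have kernels $\tau_1$ and $\tau_2$. If $\tau_1\ge\tau_2$, then $L_{W_1}\ge L_{W_2}$. If $\tau_1-\tau_2$ is of type $(-,+)$, then so is $L_{W_1}-L_{W_2}$.
\end{lemma}

\begin{lemma}\label{lem2}
Let $\Delta_r$, $0\le r\le1$, be functions of type $(-,+)$ such that $r\mapsto\Delta_r(x)$ is continuous for each $x$. Suppose that one of $\Delta_0,\Delta_1$ is nonnegative and the other is nonpositive. Then $h''\Delta_r\ge0$ on $(0,\infty)$ for some $r$.
\end{lemma}

\begin{lemma}\label{lem3}
The variable $V$ has a smooth positive kernel $\tau_V$, and\\
(i) $\rho_V(x):=\tau_V(x)/x^2$ is nondecreasing, with $1/\overline s\le\rho_V\le1/\underline s$;\\
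(ii) $(\sqrt{\tau_V})'\le1/\sqrt{\underline s}$.\\
Also, $\xi_s$ has the kernel $x^2/s$, and for $0<r\le1$ the variable $W_{s,r}$ has the kernel $((x-1+r)^+)^2/s$.
\end{lemma}

\begin{lemma}\label{lem4}
If all $2s_i$ are integers, then $\tau_V-\tau_{V_{k,b}}$ is of type $(-,+)$ for every integer $k\ge1$ and every $b\in[0,\infty]$.
\end{lemma}

\begin{lemma}\label{lem5}
For every integer $k\ge1$ and every $b\in[0,\infty]$,
\[
Eh(V_{k,b})\ge\min\{J_{k+2}(y),J_{k+3}(y)\}.
\]
\end{lemma}

\subsection{The three bounds}

(i) Let $s$ run from $\overline s$ to $\underline s$. By Lemma \ref{lem3}(i), the function $\tau_V-\tau_{\xi_s}=x^2(\rho_V-1/s)$ is of type $(-,+)$. It is nonnegative for $s=\overline s$ and nonpositive for $s=\underline s$. By Lemma \ref{lem1}, $L_V-L_{\xi_s}$ has the same three properties. Lemma \ref{lem2} and (\ref{Taylor}) now give an $s\in[\underline s,\overline s]$ with
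\[
Eh(V)\ge Eh(\xi_s)=J_{2s+2}(y),
\]
and $2s+2\in[\underline v,\overline v]$.

(ii) The case $n=1$ is trivial, so let $n\ge2$. We join $\xi_{\overline s}$ to $\xi_{\underline s}$ by another weakly continuous path: for $k=2\overline s-1,2\overline s-2,\dots,2\underline s$ in turn, follow $V_{k,b}$ from $b=0$ to $b=\infty$. By Lemma \ref{lem4}, the argument of (i) applies to this path. Hence $Eh(V)\ge Eh(V_{k,b})$ for some $b$ and some integer $k$ with $\underline v\le k+2<k+3\le\overline v$. Lemma \ref{lem5} gives the bound.

(iii) Put $s=(q-2)/2\le\underline s$ and $\Delta_r=L_{W_{s,r}}-L_V$. By Jensen's inequality, $\Delta_0\le0$. By Lemmas \ref{lem1} and \ref{lem3}(i), $\Delta_1\ge0$.

Let $r>0$ and suppose that $\tau_{W_{s,r}}(x')>\tau_V(x')$. Then $x'>1-r$, and by Lemma \ref{lem3}(ii) the function
\[
\sqrt{\tau_{W_{s,r}}(x)}-\sqrt{\tau_V(x)}=\frac{x-1+r}{\sqrt s}-\sqrt{\tau_V(x)}
\]
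is nondecreasing on $[x',\infty)$. Thus $\tau_{W_{s,r}}-\tau_V$ is of type $(-,+)$, and so is $\Delta_r$. By Lemma \ref{lem2} and (\ref{Taylor}), $Eh(V)\le Eh(W_{s,r})=K_q(r,y)$ for some $r\in[0,1]$.\eop

\section{Proof of Theorem \ref{thm2}}

Theorem \ref{thm1}(i) and (ii) give $T^*\ge T$. The reverse inequality holds because $Y_v\in\mathcal S$ for $v\in I$.

Theorem \ref{thm1}(iii) gives $H^*(y)\ge1-\max_rK_q(r,y)$. Conversely, let $v\in I$ and let $Y^{(0)},Y^{(1)},\dots$ be independent copies of $Y_v$. The central limit theorem, applied to the sums $\sqrt r\,Y^{(0)}+\sqrt{(1-r)/n}\sum_{i=1}^nY^{(i)}\in\mathcal S$, shows that
\begin{align}\label{CLT}
H^*(y)\le1-K_v(r,y),\qquad v\in I,\ 0\le r\le1.
\end{align}
Taking $v=q$ proves the first sentence of (ii).

It remains to analyse the extremal values. By (\ref{JK}), $J_v(y)$ is continuous in $v$ and tends to the normal value $h(1)$ as $v\to\infty$. Fix any $v>2$, and write
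\[
s=\frac{v-2}2,\qquad W=W_{s,r},\qquad\rho(x)=\frac{\tau_W(x)}{x^2}=\frac1s\left(\Big(1-\frac{1-r}x\Big)^+\right)^2,
\]
where $0<r\le1$. Since $g$ is bounded,
\begin{align}\label{dK}
\frac{\partial K_v}{\partial r}(r,y)=-\frac1rE[(W-1)g(W)].
\end{align}
By (\ref{kernel}), Fubini's theorem and (\ref{h}),
\[
E[(W-1)g(W)]=E[\tau_W(W)g'(W)]=E[\rho(W)(\kappa-cW)g(W)].
\]
We rewrite this as
\begin{align}\label{key}
E[(1+c\rho(W))(W-1)g(W)]=(\kappa-c)E[\rho(W)g(W)].
\end{align}

\subsection{The case $y\le\sqrt{1+2/d}$}

Here $\kappa\le c$. For $0<r<1$, the function $\rho$ is strictly increasing on the range $(1-r,\infty)$ of $W$. So $(\rho(W)-\rho(1))(W-1)>0$ almost surely, and (\ref{key}) gives
\[
(1+c\rho(1))E[(W-1)g(W)]<0.
\]
By (\ref{dK}), $K_v(r,y)$ is strictly increasing in $r\in[0,1]$. In particular $J_v(y)>h(1)$ for all $v>2$, so that $T(y)=h(1)$. Taking $v=q$, we also get $H^*(y)=1-J_q(y)=H(y)$.

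\subsection{The case $y>\sqrt{1+2/d}$}

Here $\kappa>c$, so $x_0>1$ and $h''(1)<0$.

\textbf{Step 1.} As $s\to\infty$, we have $E(\xi_s-1)^2=1/(s-1)$ and $E(\xi_s-1)^4=O(s^{-2})$. Since $h'''$ is bounded,
\[
J_{2s+2}(y)=h(1)+\frac{h''(1)}{2(s-1)}+O(s^{-3/2}),
\]
which is less than $h(1)$ for large $s$. Thus $T(y)<h(1)$, and the infimum is attained at a finite $v\in I$. This finishes (i).

\textbf{Step 2.} Let $\mathcal Y$ be the set of $y>0$ such that $K_q(r,y)\le K_q(0,y)$ for all $r\in[0,1]$. It is closed in $(0,\infty)$, and by Section 3.1 it does not meet $(0,\sqrt{1+2/d}\,]$. Take $v=q$. Since $h(x)=\int_x^\infty g(u)\,du$, we have
\[
\frac{K_q(r,y)-K_q(0,y)}{g(1)}=\int_0^\infty x^{-c}e^{\kappa(1-1/x)}\left(P(W\le x)-1_{\{x\ge1\}}\right)dx.
\]
The last factor is nonnegative for $x<1$ and nonpositive for $x\ge1$. So the integral is nonincreasing in $\kappa$. Consequently, if $\mathcal Y$ is not empty, then $\mathcal Y=[y_q,\infty)$ for some $y_q>\sqrt{1+2/d}$.

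\textbf{Step 3.} We show that $\mathcal Y$ is not empty. Keep $v=q$ and put $\beta=se^{-s}$. On $[1,\infty)$, the density of $\xi_s$ lies between $Ce^{-s}u^{-s-2}$ and $Cu^{-s-2}$, where $C=s^{s+1}/\Gamma(s+1)$. Integrating, we get
\[
\beta E(\xi_s-u)^+\le uP(\xi_s>u),\qquad u\ge1.
\]
For $x\ge1$, take $u=(x-1+r)/r$. Since $ru\le x$, we obtain $\beta L_W(x)\le xP(W>x)=-xL_W'(x)$. So $x^\beta L_W(x)$ is nonincreasing on $[1,\infty)$. Let $M>0$ be its value at $x_0$. By the sign pattern of $h''$,
\[
h''(x)L_W(x)\le Mh''(x)x^{-\beta},\qquad x\ge1.
\]
On $(0,1)$ we have $h''<0$ and $L_W(x)\ge1-x$. Hence (\ref{Taylor}) and an integration by parts give
\[
K_q(r,y)-K_q(0,y)\le M\int_1^\infty h''(x)x^{-\beta}dx=Mg(1)\left(1-\beta\int_0^1u^{c+\beta-1}e^{\kappa(1-u)}du\right).
\]
The last bracket does not depend on $r$ and is negative for large $\kappa$, as required.

For $d=1$, $q=3$ and $y=3$, we have $0.3<\beta<0.5$, $c=3/2$ and $\kappa=9/2$. The last integral is then at least $(e^\kappa-1-\kappa)/\kappa^2>4$. So the bracket is negative for $y$ near $3$, and $y_3<3$. On the other hand,
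\[
J_3(2)=\frac2\pi\left(\arctan2+\frac25\right)>0.959>2\Phi(2)-1,
\]
so $y_3>2$. This proves (iv).

\textbf{Step 4.} If $y\ge y_q$, then $H^*(y)=1-h(1)\ge H(y)\ge H^*(y)$, so all three are equal.

Let $\sqrt{1+2/d}<y<y_q$. Then $H^*(y)<1-h(1)$ by the definition of $\mathcal Y$. Now take any $v\in I$ and $r=1$. In this case $\rho$ is constant, so (\ref{dK}) and (\ref{key}) show that the left derivative of $K_v(\cdot,y)$ at $1$ is negative. By (\ref{CLT}), $H^*(y)<1-J_v(y)$.

In particular, the maximum of $K_q(\cdot,y)$ is attained neither at $0$ nor at $1$. Also, $H(y)$ equals either $1-h(1)$ or $1-J_v(y)$ for some $v\in I$, and therefore $H^*(y)<H(y)$. This finishes (ii) and (iii).\eop

\section{Proofs of Lemmas 2.1--2.5}

\subsection{Proof of Lemma \ref{lem1}}

Let $f_i$ be the density of $W_i$ and put $\Delta=L_{W_1}-L_{W_2}$. Then $\Delta$ tends to $0$ at $0$ and at $\infty$. Also $\Delta''=f_1-f_2$, and by (\ref{kernel}),
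\[
\Delta=\tau_1f_1-\tau_2f_2+(x-1)\Delta'.
\]
At a positive local maximum of $\Delta$ we have $\Delta'=0$ and $f_1\le f_2$. So $0<\Delta\le(\tau_1-\tau_2)f_2$, and $\tau_1>\tau_2$ at that point. By symmetry, $\tau_1<\tau_2$ at a negative local minimum. The first assertion follows.

Suppose that $\Delta(x')>0>\Delta(x'')$ with $x'<x''$, and choose a zero of $\Delta$ between these points. There is a positive local maximum to the left of this zero and a negative local minimum to its right. Hence $\tau_1-\tau_2$ is not of type $(-,+)$.\eop

\subsection{Proof of Lemma \ref{lem2}}

The sets
\[
\{r:\Delta_r(x)>0\mbox{ for some }x<x_0\},\qquad\{r:\Delta_r(x)<0\mbox{ for some }x>x_0\}
\]
are open in $[0,1]$. They are disjoint because each $\Delta_r$ is of type $(-,+)$, and each of them misses an endpoint. Since $[0,1]$ is connected, some $r$ lies in neither set. For this $r$ we have $h''\Delta_r\ge0$.\eop

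\subsection{Proof of Lemma \ref{lem3}}

Put $m_j(t)=\sum_is_i(t+b_i)^{-j}$, so that $\psi=m_1$ and $m_j'=-jm_{j+1}$. Since $\min_ib_i=0$, the map $\psi$ is a decreasing bijection of $(0,\infty)$, and $w$ vanishes at $0$ and at $\infty$. Moreover,
\begin{align}\label{wprime}
w'=(\psi-1)w.
\end{align}
Integrating (\ref{wprime}) gives $EV=1$. Let $C^{-1}=\int_0^\infty w\,dt$ and $x=\psi(t)$. Then $f_V(x)=Cw(t)/m_2(t)$, while (\ref{wprime}) gives $E[(V-1)1_{\{V>x\}}]=Cw(t)$. Therefore $\tau_V(x)=m_2(t)$, and
\begin{align}\label{rho}
\rho_V(x)=\frac{m_2}{m_1^2},\qquad x\rho_V'(x)=\frac{2(m_1m_3-m_2^2)}{m_1^2m_2},\qquad(\sqrt{\tau_V})'(x)=\frac{m_3}{m_2^{3/2}}.
\end{align}
The Cauchy--Schwarz inequality gives $m_2^2\le m_1m_3$ and $m_1^2\le\overline s\,m_2$. Also $m_1^2\ge\sum_is_i^2(t+b_i)^{-2}\ge\underline s\,m_2$. This proves (i). Part (ii) follows from $m_3\le m_2/t$ and $m_2\ge\underline s/t^2$.

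The case $n=1$ gives the kernel of $\xi_s$. An affine change of variable then gives that of $W_{s,r}$.\eop

\subsection{Proof of Lemma \ref{lem4}}

For $b=0$ and $b=\infty$, the claim follows from Lemma \ref{lem3}(i). Let $0<b<\infty$.

Listing each $b_i$ exactly $2s_i$ times, we may assume that all $s_i=1/2$. Define the probability vector $p_i=(2m_1(t+b_i))^{-1}$ and its power sums $P_j=\sum_ip_i^j$. Then (\ref{rho}) becomes
\begin{align}\label{power}
\rho_V=2P_2,\qquad x\rho_V'=4\left(\frac{P_3}{P_2}-P_2\right).
\end{align}
For $V_{k,b}$, this vector is
\begin{align}\label{vector}
\frac1{k+z}(\underbrace{1,\dots,1}_k,z),\qquad z=\frac t{t+b}\in(0,1).
\end{align}
Its value of $P_2$ is $(k+z^2)/(k+z)^2$, which decreases from $1/k$ to $1/(k+1)$ with a negative derivative in $z$. Write $\widetilde\rho=\rho_{V_{k,b}}$. It follows that $x\widetilde\rho\,'=\Omega(\widetilde\rho)$ for a positive continuous function $\Omega$ on the interval $O=(2/(k+1),2/k)$.

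We claim that, among probability vectors of a given length with a given value $2P_2\in O$, the sum $P_3$ is smallest for a vector (\ref{vector}) padded with zeros. This is a standard extremal fact (compare \cite{HT01}), and we include the argument. Take a minimizer, and suppose that it has three entries $p_1>p_2\ge p_3>0$. For small $\epsilon>0$, the polynomial $(u-p_1)(u-p_2)(u-p_3)+\epsilon$ has three positive roots. They have the same sum and sum of squares as $p_1,p_2,p_3$, and their sum of cubes is smaller by $3\epsilon$. This contradicts minimality. So at most one positive entry differs from the largest one. The value of $P_2$ then forces the form (\ref{vector}) and determines $z$.

By the claim and (\ref{power}), $x\rho_V'\ge\Omega(\rho_V)$ whenever $\rho_V\in O$. Suppose that $x'<x''$, $\rho_V(x')>\widetilde\rho(x')$ and $\rho_V(x'')<\widetilde\rho(x'')$. Since $\rho_V$ is nondecreasing, it maps $[x',x'']$ into $O$. Hence
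\[
\ln\frac{x''}{x'}\le\int_{\rho_V(x')}^{\rho_V(x'')}\frac{du}{\Omega(u)}<\int_{\widetilde\rho(x')}^{\widetilde\rho(x'')}\frac{du}{\Omega(u)}=\ln\frac{x''}{x'},
\]
which is impossible.\eop

\subsection{Proof of Lemma \ref{lem5}}

The function $b\mapsto Eh(V_{k,b})$ is continuous on $[0,\infty]$, with endpoint values $J_{k+3}(y)$ and $J_{k+2}(y)$. Suppose that its minimum $m$ is attained at some $b\in(0,\infty)$. We derive a contradiction in four steps.

Let $w$ and $\psi$ be as in (\ref{Vkb}). All integrals without limits are over $t\in(0,\infty)$, and $\langle\phi\rangle:=\int\phi w\,dt/\int w\,dt$. Put
\[
\zeta=\frac k{2t},\quad\eta=\frac1{2(t+b)},\quad B=t(t+b),\quad A=k(t+b)^2+t^2,\quad z=\frac t{t+b}.
\]
Then $\psi=\zeta+\eta$ and $\psi'=-A/(2B^2)$. Primes on functions of $t$ denote $t$-derivatives. As $t\to0$, we have $h'(\psi)=O(t^c)$ and $h''(\psi)=O(t^{c+1})$ with $c>1$, so the integrals below converge at $0$.

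\textbf{Step 1.} We use the second-order condition. Let $\widetilde h=h-m$ and $F(b)=\int\widetilde h(\psi)w\,dt$. Then $F\ge0$ everywhere, and at the minimizer $F=F_b=0$ and $F_{bb}\ge0$. Define
\[
\Lambda(\phi):=\int\left[\widetilde h(\psi)\phi+h'(\psi)\phi'\right]w\,dt.
\]
Since $\partial_bw=\eta w$ and $\partial_b\psi=\eta'$, we have $F_b=\Lambda(\eta)$. By (\ref{wprime}), $\Lambda(\psi)=F+\int(\widetilde h(\psi)w)'dt=F$. As $\zeta\eta=(\psi-(k+1)\eta)/(2b)$, it follows that $\Lambda(\zeta\eta)=0$ at the minimizer.

The integrand of $\Lambda(\eta)$ vanishes at $0$ and at $\infty$. Apply $\partial_t-\partial_b$ to it and integrate. This operator annihilates $\eta$ and $\eta'$, and it sends $\psi$ to $\zeta'$ and $w$ to $(\zeta-1)w$. We obtain
\[
-F_{bb}=\Lambda(\zeta\eta)-F_b+\int h''(\psi)\zeta'\eta'w\,dt.
\]
Since $\zeta'\eta'=k/(4B^2)$, at the minimizer we have
\begin{align}\label{second}
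\int h''(\psi)\frac w{B^2}\,dt\le0.
\end{align}

\textbf{Step 2.} We rewrite the first-order condition. Define
\[
u(t):=\frac1{w(t)}\int_0^t(\eta(\theta)-\langle\eta\rangle)w(\theta)\,d\theta,\qquad\chi:=Au'.
\]
By (\ref{wprime}),
\begin{align}\label{u}
u'+(\psi-1)u=\eta-\langle\eta\rangle,\qquad u''+(\psi-1)u'=\eta'-\psi'u.
\end{align}
Rescaling the integral to $[0,1]$ shows that $u$ is smooth at $0$, with $u(0)=0$ and
\[
u'(0)=\frac{\eta(0)-\langle\eta\rangle}{k/2+1}=\frac{\langle z\rangle}{b(k+2)}.
\]
The integral defining $u$ also equals minus the integral over $(t,\infty)$. Hence $u$ is bounded at infinity, and by (\ref{u}) so are $u'$ and $u''$.

Using $F=0$, (\ref{u}) and two integrations by parts, we find
\begin{align*}
F_b&=\int\left[\widetilde h(\psi)(uw)'+h'(\psi)\eta'w\right]dt=\int h'(\psi)(\eta'-\psi'u)w\,dt\\
&=\int h'(\psi)(u'w)'dt=-\int h''(\psi)\psi'u'w\,dt.
\end{align*}
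Thus
\begin{align}\label{first}
\int h''(\psi)\,\chi\,\frac w{B^2}\,dt=0.
\end{align}
Let $t_0=\psi^{-1}(x_0)$. Then $h''(\psi)$ is positive for $t<t_0$ and negative for $t>t_0$. If $\chi$ is positive and strictly increasing, then (\ref{first}) gives
\[
\chi(t_0)\int h''(\psi)\frac w{B^2}\,dt=\int h''(\psi)(\chi(t_0)-\chi)\frac w{B^2}\,dt>0,
\]
contradicting (\ref{second}). It remains to prove these two properties of $\chi$.

\textbf{Step 3.} We derive a differential equation for $\chi$. Multiplying the second equation in (\ref{u}) by $2B^2/A$ gives
\[
\frac{2B^2}{A^2}\left[\chi'+\Big(\psi-1-\frac{A'}A\Big)\chi\right]=u-\frac{t^2}A.
\]
Differentiate this and multiply by $w/(2A)$. Since
\[
\Big(\frac{t^2}A\Big)'=\frac{2kbB}{A^2},\qquad\Big(\frac BA\Big)'=\frac{b\,(k(t+b)^2-t^2)}{A^2},
\]
the result is
\begin{align}\label{ode}
\left(\frac{B^2w}{A^3}\chi'\right)'=\frac{Bw}{A^3}(\Theta\chi-kb),
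\end{align}
where
\[
\Theta:=\frac AB+B\Big(\frac{A'}A\Big)'-2b\,\frac{k-z^2}{k+z^2}\Big(\psi-1-\frac{A'}A\Big).
\]
Put $\alpha=k+z^2$ and $\varphi=2(k+z)^2/\alpha-(k+1)$. Then
\[
\frac AB=\frac\alpha z,\quad B\Big(\frac{A'}A\Big)'=-\frac{2z\varphi}\alpha,\quad b\psi=\frac{(1-z)(k+z)}{2z},\quad\frac{bA'}A=\frac{2(1-z)(k+z)}\alpha.
\]
Together with the identity $(1-z)(k+z)(k-z^2)=\alpha(\alpha-z\varphi)$, these formulas yield
\[
\Theta=4+\varphi\Big(1-\frac{6z}\alpha\Big)+2b\,\frac{k-z^2}\alpha.
\]
We have $\varphi=k-1\ge0$ at $z=0$, and $d\varphi/dz=4k(1-z)(k+z)/\alpha^2>0$ on $(0,1)$. Therefore
\begin{align}\label{dTheta}
\frac{\alpha^2}{k-z^2}\,\frac{d\Theta}{dz}=4k\left(1-\frac{(k-1)z}{k-z^2}\right)\left(1-\frac{6z}\alpha\right)-6\varphi-\frac{8kbz}{k-z^2}.
\end{align}
On $(0,1)$, the first bracket is positive and nonincreasing, and the second bracket is decreasing. The last two terms, taken with their signs, are negative and decreasing. So the right side of (\ref{dTheta}) is strictly decreasing while $6z\le\alpha$, and it is negative afterwards.

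Since $z$ increases with $t$, there is $t_*\in[0,\infty]$ such that $\Theta'>0$ on $(0,t_*)$ and $\Theta'<0$ on $(t_*,\infty)$. Furthermore,
\[
\Theta(0)=k+3+2b,\qquad\Theta(\infty)=(k-1)\Big(1+\frac{2b}{k+1}\Big)\ge0.
\]
Hence $\Theta>0$ on $[0,\infty)$.

\textbf{Step 4.} Put $R=B^2w\chi'/A^3$ and $D=\Theta\chi-kb$. By Step 2, $R$ vanishes at $0$ and at $\infty$. By (\ref{ode}), $R'$ has the sign of $D$.

We have $\chi(0)=kb\langle z\rangle/(k+2)>0$. From $\int(zw)'dt=0$ and $z'=(1-z)^2/b$, we get $2b\langle z\rangle=\langle(1-z)(k+2-z)\rangle$. Equivalently,
\[
(k+3+2b)\langle z\rangle=k+2+\langle z^2\rangle.
\]
Thus $D(0)=kb\langle z^2\rangle/(k+2)>0$, and $R>0$ for small $t>0$.

Suppose that $R$ has a first positive zero $t_1$. Then $D(t_1)\le0$ and $\chi(t_1)>\chi(0)>0$. So $\Theta(t_1)<\Theta(0)$, which forces $t_1>t_*$. As $D'(t_1)=\Theta'(t_1)\chi(t_1)<0$, the function $D$ is negative just to the right of $t_1$.

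If $D$ had a first zero $t_2>t_1$, then $R<0$ on $(t_1,t_2)$ and so $\chi(t_2)<\chi(t_1)$. This would give
\[
kb=\Theta(t_2)\chi(t_2)<\Theta(t_2)\chi(t_1)<\Theta(t_1)\chi(t_1)\le kb.
\]
Hence $D<0$ on $(t_1,\infty)$. But then $R$ decreases strictly from $R(t_1)=0$, which contradicts $R(\infty)=0$.

Therefore $R>0$ on $(0,\infty)$. So $\chi$ is strictly increasing and positive, as Step 2 required.\eop

\end{document}
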